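# On the Learnability of Boolean Combinations of Counting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A disjunction of counting functions (DOCF) with modulus $N$ vanishes exactly on the solutions of a linear system over $Z_N^n$. A conjunction of $k$ DOCFs therefore describes a union of $k$ cosets, and generalizes a $k$-term DNF formula. Bshouty, Chen, Decatur and Homer showed how to learn such conjunctions with equivalence and membership queries when $k$ is smaller than $\delta(N)$, the least prime factor of $N$. For even $N$ this already excludes $k=2$.

We remove this restriction. For every modulus, conjunctions of $k$ DOCFs are exactly learnable in time $k^{O(k)}\,poly(n,\log N)$. They are also learnable in time $k^{O(\kappa^2)}\,poly(n,\log N)$, where $\kappa=\lceil k/(\delta(N)-1)\rceil$. The second bound is polynomial whenever $k=O(\delta(N))$.

We then show that an *arbitrary* boolean function of $k$ DOCFs is exactly learnable in time $2^{O(k^2\log^3k)}\,poly(n,\log N)$. The algorithm also works over the integers, with different and unknown moduli. It follows that boolean functions of bounded spectral norm on $Z_N^n$ are exactly learnable in polynomial time, with an exponent that does not depend on the norm.

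## 1 Introduction

Membership queries change the complexity of learning DNF formulas with few terms. The standard algorithm for $k$-term DNF with equivalence queries alone takes time $n^{O(k)}$. With membership queries, Blum and Rudich [7] achieved $2^{O(k)}poly(n)$, and the same bound holds for any boolean function of $k$ terms (see [6]). Alman, Nadimpalli, Patel and Servedio [2] recently improved the bound for DNF to $2^{\tilde O(\sqrt k)}poly(n)$. These algorithms either flip individual variables or read the variables with a small automaton. Neither method applies when a term is replaced by a linear system, since a subspace has no preferred variables and in general no small automaton.

A single linear system is learnable with equivalence queries, both over the integers [12] and over $Z_N$ [8]. For prime $N$, a union of $k$ solution sets is defined by equations of degree $k$, so linearization learns it with $n^{O(k)}$ equivalence queries. Zero divisors defeat this argument for composite $N$.

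Bshouty, Chen, Decatur and Homer [8] learned such unions, which they call conjunctions of DOCFs, in polynomial time with membership queries when $k<\delta(N)$. They left general conjunctions of DOCFs as an open problem. González, Hermo and Lin [10] recently learned unions of cosets of $Z$ that share a point, using equivalence and subset queries. We know of no earlier polynomial time algorithm for a union of two cosets of $Z_6^n$, and of no earlier bound of the form $c(k)\,poly(n)$ even over $Z_2^n$.

The condition $k<\delta(N)$ ensures that a coset contained in the union is contained in one of the $k$ cosets. The learner can then merge examples whenever their span stays inside the union. This fails once $k\ge\delta(N)$. Over $Z_2^n$, for instance, *any* two points of the union span a coset inside it, and a false merge can block all later correct ones. Our algorithms make no attempt to recognize false merges. They keep many candidate cosets, and we bound how often all the candidates can fail.

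This paper is organized as follows. Sections 2 and 3 give the notation and the learning model. Section 4 proves the facts about coset covers that we need. In Section 5 we learn conjunctions of $k$ DOCFs, for every $N$, in time $k^{O(k)}poly(n,\log N)$ (Theorem 5.1.1) and in time $k^{O(\kappa^2)}poly(n,\log N)$ (Theorem 5.2.3). Polynomial time thus suffices both for $k=O(\log n/\log\log n)$ and for $k=O(\delta(N))$. We do not obtain polynomial time for all $k$, and we show that reaching $k=\delta(N)n^c$ would learn boolean DNF. In Section 6 we learn arbitrary boolean functions of $k$ DOCFs over $Z_N^n$ and over $Z^n$ (Theorem 6.2.1), and apply this to functions of small spectral norm. Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Counting Functions via Cosets

Let $Z$ be the integers and $Z_N$ the integers modulo $N$. A *counting function* on $G=Z_N^n$ is $0$ when $a\cdot x\equiv b\pmod N$ and $1$ otherwise. A *DOCF* is a disjunction of any number of counting functions. Its zero set is empty or a coset of a subgroup of $G$, and every coset arises in this way. We disregard DOCFs with an empty zero set.

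For $B\subseteq G$, let $[B]$ be the smallest coset containing $B$, with $[\emptyset]=\emptyset$. For a coset $W$, let $M(W)=W-W$ be the corresponding subgroup. Hermite and Smith normal forms [13] allow us to do the following in polynomial time: test membership in $W$, sample from it, compute its size, write it as the zero set of a DOCF, and decompose $M(W)$ into cyclic groups.

The target is built from $k\ge2$ unknown cosets $C_j=a_j+H_j$, not necessarily distinct. The zero set of the conjunction of the corresponding DOCFs is

$$S=C_1\cup\cdots\cup C_k .$$

For $I\subseteq\{1,\ldots,k\}$, let $H_I=\bigcap_{j\in I}H_j$, with $H_\emptyset=G$. For a coset $W$ define

$$i_I(W)=[M(W):M(W)\cap H_I].$$

This is the number of cosets of $H_I$ that meet $W$. We write $i_j$ for $i_{\{j\}}$. The following properties are immediate.

**Property 2.1.1.** *If $W\subseteq W'$, then $i_I(W)\le i_I(W')$. When $i_I(W')$ is finite it is a multiple of $i_I(W)$, and equality holds if and only if $W'\subseteq W+H_I$.*

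**Property 2.1.2.** *If $W'$ is a coset of $M(W)\cap H_I$, then $i_{I\cup I'}(W)=i_I(W)\,i_{I'}(W')\le i_I(W)\,i_{I'}(W)$.*

**Property 2.1.3.** *For finite $W$, the set $W\cap C_j$ is empty or a coset of size $|W|/i_j(W)$.*

### 2.2 Parameters $\alpha(N)$, $p$ and $\kappa$

Let $\alpha(m)$ be the number of prime factors of $m$, counted with multiplicity. A chain of cosets in $Z_N^n$ has at most $\alpha(N)n\le n\log N$ proper inclusions. Logarithms are to base 2. Throughout,

$$p=\delta(N)\qquad\text{and}\qquad \kappa=\left\lceil\frac{k}{p-1}\right\rceil .$$

## 3 The Learning Model

We use Angluin's model of exact learning [5]. A membership query returns the value $f(x)$ of the target at a point chosen by the learner. An equivalence query $EQ(h)$ returns "yes" if $h=f$, and otherwise an arbitrary point where $h$ and $f$ differ. Our hypotheses are conjunctions of DOCFs in Section 5 and boolean formulas over DOCFs in Section 6. They may contain more than $k$ DOCFs.

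The learner is randomized. It is given $k$ and a confidence parameter $\eta$, and with probability at least $1-\eta$ it must receive "yes" within the stated time. Randomness is used only in subroutines, and the $i$-th call is run with failure probability $\eta/(2i^2)$. We may therefore assume in the proofs that every call succeeds. Factors polynomial in $\log(1/\eta)$ are omitted.

## 4 Covering a Coset by Cosets

In this section and the next, $G=Z_N^n$.

### 4.1 The Size of the Uncovered Part

For vector spaces the next lemma follows from the theorem of Alon and Füredi [3]. The product of characters in its proof was used by Lettl and Sun [15] to bound the indices in a coset cover.

**Lemma 4.1.1.** *If at most $k$ cosets fail to cover a coset $W$, then they leave at least $p^{-k/(p-1)}|W|$ of its points uncovered.*

**Proof.** Translate an uncovered point to $0$, so that $W$ is a group. Discard the cosets that miss $W$, and intersect the others with $W$.

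Each remaining coset $C_j$ avoids $0$, so some character $\chi_j$ of $W$ takes a constant value $\zeta_j\ne1$ on $C_j$. Replacing $\chi_j$ by a power, we may assume that $\zeta_j$ has prime order $q_j$ and that the order of $\chi_j$ is a power of $q_j$. The condition $\chi_j(x)\ne\zeta_j$ implies $x\notin C_j$, and it depends only on the component of $x$ in the Sylow $q_j$-subgroup of $W$.

The Sylow components of a uniform point are independent, and $q^{1/(q-1)}$ decreases with $q$. It is therefore enough to show that in an abelian $q$-group, $r$ such conditions hold simultaneously on at least a $q^{-r/(q-1)}$ fraction of the points.

Let $q^e$ be the exponent of that group, let $\omega$ be a primitive $q^e$-th root of unity, and let $O=Z[\omega]$. Extend the $q$-adic valuation to a valuation $v$ on the fraction field of $O$, with $v(q)=1$. If $\xi$ is a root of unity of order $q^a>1$, then $v(1-\xi)=1/(q^{a-1}(q-1))$. Hence the function

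$$\Psi=\prod_{j=1}^r(\chi_j-\zeta_j)$$

is nonzero at $0$, and all its nonzero values have valuation at most $r/(q-1)$. The following claim completes the proof.

**Claim 4.1.2.** *Let $A$ be a finite abelian group of exponent dividing $q^e$, and let $\Psi\neq0$ be an $O$-linear combination of characters of $A$. If every nonzero value of $\Psi$ has valuation at most $\lambda$, then $\Psi$ is nonzero on at least $q^{-\lambda}|A|$ points.*

**Proof of Claim 4.1.2.** We use induction on $|A|$. The case $|A|=1$ holds because $\lambda\ge0$. Otherwise, take a character $\chi$ of order $q$, with kernel $A'$, and write

$$\Psi=\sum_\psi\psi\cdot P_\psi(\chi),\qquad P_\psi\in O[X],$$

where $\psi$ runs over representatives of the characters modulo the powers of $\chi$. For $a\in A$ and $y\in A'$,

$$\Psi(a+y)=\sum_\psi\psi(a)P_\psi(\chi(a))\,\psi(y).$$

The restrictions of the $\psi$ to $A'$ are distinct characters. Thus $\Psi$ vanishes on $a+A'$ if and only if $\chi(a)$ is a root of every $P_\psi$.

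Suppose that $\Psi$ vanishes on exactly $q-u$ cosets of $A'$, where $1\le u\le q$. Let $Q(X)=\prod(X-\zeta)$, the product being over the values $\zeta$ of $\chi$ on those cosets. Then $Q$ divides every $P_\psi$ in $O[X]$.

On each of the other $u$ cosets $a+A'$, we have $v(Q(\chi(a)))=(q-u)/(q-1)$. The function $y\mapsto\Psi(a+y)/Q(\chi(a))$ therefore satisfies the hypothesis of the claim on $A'$, with $\lambda-(q-u)/(q-1)$ in place of $\lambda$. By induction, the support of $\Psi$ has density at least

$$\frac uq\,q^{-\lambda+(q-u)/(q-1)}=q^{-\lambda}\,u\,q^{-(u-1)/(q-1)}\ge q^{-\lambda}.$$

The last inequality is the concavity of the logarithm on $[1,q]$. □

**Corollary 4.1.3.** *Given a coset $W$, one can decide whether $W\subseteq S$, with error probability at most $\eta$, using $\lceil p^{k/(p-1)}\ln(1/\eta)\rceil$ membership queries.*

**Proof.** Query independent uniform points of $W$. □

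Note that $p^{k/(p-1)}\le\min(2^k,p^\kappa)$.

### 4.2 The Deficiency of a Coset

The next lemma is a Hall-type form of a bound of Szegedy [17] on irredundant covers. We include a proof.

**Lemma 4.2.1.** *Let $W$ be a coset and $E\subseteq\{1,\ldots,k\}$. If $\alpha(i_I(W))\ge|I|$ for all $I\subseteq E$, then the cosets $C_j$, $j\in E$, do not cover $W$.*

**Proof.** We use induction on $|E|$. The case $E=\emptyset$ is trivial.

Suppose that $\alpha(i_I(W))=|I|$ for some nonempty proper subset $I$ of $E$. By induction, some $w\in W$ lies in no $C_j$ with $j\in I$. The coset $W'=w+(M(W)\cap H_I)\subseteq W$ then avoids all these $C_j$. For $I'\subseteq E\setminus I$, Property 2.1.2 gives

$$\alpha(i_{I'}(W'))=\alpha(i_{I\cup I'}(W))-|I|\ge|I'|.$$

Apply the induction hypothesis to $W'$ and $E\setminus I$.

If there is no such $I$, fix $j\in E$. Since $i_j(W)>1$, some subgroup $K$ of prime index in $M(W)$ contains $M(W)\cap H_j$. One of the cosets $W'\subseteq W$ of $K$ avoids $C_j$. For nonempty $I\subseteq E\setminus\{j\}$ we have $\alpha(i_I(W'))\ge\alpha(i_I(W))-1\ge|I|$. Apply the induction hypothesis to $W'$ and $E\setminus\{j\}$. □

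Define the *deficiency* of a coset $W$ by

$$d(W)=\max_{I\subseteq\{1,\ldots,k\}}\bigl(|I|-\alpha(i_I(W))\bigr).$$

A single point has deficiency $k$. A coset contained in some $C_j$ has deficiency at least $1$. In the next lemma, $U$ may have been obtained from $W$ by any number of false merges.

**Lemma 4.2.2.** *Let $W\subseteq U\subseteq S$, where $W$ and $U$ are cosets. If $[U\cup\{x\}]\not\subseteq S$, then $d([W\cup\{x\}])\le d(W)-1$.*

**Proof.** Let $I$ be any set attaining the maximum in $d(W)$. We first show that the cosets $C_j$, $j\in I$, cover $U$.

Suppose that they miss $u\in U$. Then they miss all of $W'=u+(M(W)\cap H_I)\subseteq U$. For every $I'$ disjoint from $I$, the choice of $I$ gives

$$\alpha(i_{I'}(W'))=\alpha(i_{I\cup I'}(W))-\alpha(i_I(W))\ge|I'|.$$

By Lemma 4.2.1 the remaining cosets do not cover $W'$. This contradicts $U\subseteq S$.

It follows that the coset $U+H_I$ is contained in $S$. Hence $x\notin U+H_I$, and in particular $x\notin W+H_I$. By Property 2.1.1, adjoining $x$ to $W$ increases $\alpha(i_I(W))$ by at least one. This holds for every maximizing $I$. For every other $I$, the quantity $|I|-\alpha(i_I(W))$ is already at most $d(W)-1$ and cannot increase. □

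## 5 Learning Conjunctions of DOCFs

We identify a family of cosets with the conjunction of DOCFs whose zero set is their union. Every coset in our hypotheses is first checked to lie in $S$ by Corollary 4.1.3. Thus every counterexample is a point of $S$ outside all the cosets of the hypothesis.

### 5.1 An Upper Bound for Every Modulus

**Algorithm LC**

Step 1. Set $\mathcal H\leftarrow\emptyset$ and $P\leftarrow\emptyset$.

Step 2. Ask $EQ(\mathcal H)$. Stop if the answer is "yes". Otherwise let $x$ be the counterexample.

Step 3. If some $U\in\mathcal H$ satisfies $[U\cup\{x\}]\subseteq S$, replace one such $U$ by $[U\cup\{x\}]$.

Step 4. If there is no such $U$, add $x$ to $P$. For every $B\subseteq P$ with $x\in B$, $|B|\le k$ and $[B]\subseteq S$, add $[B]$ to $\mathcal H$.

Step 5. Go to Step 2.

**Theorem 5.1.1.** *For every $N\ge2$, Algorithm LC learns a conjunction of $k$ DOCFs over $Z_N^n$ in time $k^{O(k)}poly(n,\log N)$. It receives at most $k^2+(ek)^k\alpha(N)n$ counterexamples.*

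**Proof.** We show that $|P\cap C_j|\le k$ for every $j$. Suppose that $y_1,\ldots,y_{k+1}\in C_j$ enter $P$ in this order, and let $W_r=[\{y_1,\ldots,y_r\}]\subseteq C_j$.

For $r\le k$, Step 4 added $W_r$ to $\mathcal H$. When $y_{r+1}$ arrived, $\mathcal H$ therefore contained a coset $U\supseteq W_r$, and this coset failed the test in Step 3. Lemma 4.2.2 gives $d(W_{r+1})\le d(W_r)-1$. Since $d(W_1)=k$, we get $d(W_{k+1})\le0$. This is impossible because $W_{k+1}\subseteq C_j$.

Hence $|P|\le k^2$, and Step 4 examines at most $\sum_{r\le k}\binom{k^2}{r}\le(ek)^k$ sets in total. Each coset that it creates is enlarged at most $\alpha(N)n$ times. Every counterexample enters $P$ or enlarges a coset, which gives the stated count. Processing a counterexample takes at most $2(ek)^k$ applications of Corollary 4.1.3. □

### 5.2 An Upper Bound in Terms of $k/\delta(N)$

The case $k<p$ is learnable in polynomial time by [8, Section 7], so assume that $p\le k$. Set

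$$R=kp^\kappa,\qquad t=2\kappa+1.$$

Since $2k\le2\kappa p\le p^{\kappa+1}$, we have $2R\le p^t$. We say that a set $U$ *serves* $j$ if $|U\cap C_j|\ge|U|/R$. The empty set serves every $j$.

**Lemma 5.2.1.** *If $U\subseteq S$ is a coset and $x\in U$, then $U$ serves some $j$ with $x\in C_j$.*

**Proof.** The cosets $C_j$ that avoid $x$ do not cover $U$. By Lemma 4.1.1 they miss at least $p^{-\kappa}|U|$ of its points. These points are covered by the at most $k$ cosets that contain $x$. □

We use the algorithm of Akavia, Goldwasser and Safra [1] for finding large Fourier coefficients, which extends that of [14]. Its input is a finite abelian group $A$ given as a product of cyclic groups, a threshold $\theta>0$, and query access to a function $g:A\to\{0,1\}$. It runs in time $poly(\log|A|,1/\theta,\log(1/\eta))$. With probability at least $1-\eta$, it returns $O(\theta^{-2})$ characters that include every $\chi$ with $|\hat g(\chi)|\ge\theta$. Here $\hat g(\chi)$ is the average of $g\overline\chi$.

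**Lemma 5.2.2.** *There is a procedure $List$ that takes a coset $X$ and, in time $p^{O(\kappa^2)}poly(n,\log N)$, returns a family of cosets contained in $X\cap S$. Every coset $V\subseteq X\cap S$ with $|V|\ge|X|/R$ is contained in a member of the family.*

**Proof.** We define $List(X,d)$ recursively. If $X\subseteq S$, return $\{X\}$. If $X\not\subseteq S$ and $d=0$, return the empty family. Otherwise, identify $X$ with $M(X)$ by a translation, and run the Fourier algorithm on the indicator $g$ of $X\setminus S$ with $\theta=R^{-2}$. For every nontrivial character returned whose order is at most $R$, and for each of its level sets $X'$, call $List(X',d-1)$. Return all the cosets found.

We prove by induction on $d$ that every coset $V\subseteq X\cap S$ with $|X|/|V|\le\min(R,p^d)$ lies in a returned coset. This is clear if $X\subseteq S$, which must be the case when $d=0$. Otherwise $\hat g(1)\ge p^{-\kappa}\ge1/R$ by Lemma 4.1.1. For any $w\in V$,

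$$0=\frac1{|V|}\sum_{y\in V}g(y)=\sum_{\chi}\hat g(\chi)\chi(w),$$

where $\chi$ ranges over the characters trivial on $M(V)$. These form a group of order $|X|/|V|\le R$. Hence a nontrivial one has $|\hat g(\chi)|\ge R^{-2}$, and its order is between $p$ and $R$. One of its level sets $X'$ contains $V$ and has $|X'|\le|X|/p$, so the induction hypothesis applies.

Take $List(X)=List(X,t)$. The recursion has depth $t$ and branching $O(R^5)$, so it makes $p^{O(\kappa^2)}$ calls. □

Repeatedly extending all the listed cosets would produce exponentially many of them. The algorithm therefore retains only one coset for each counterexample.

**Algorithm LR**

Start with $\mathcal U=\{\emptyset\}$, and repeat the following stage.

Step 1. Set $P\leftarrow\emptyset$. Let $\mathcal H$ be the union of the families $List(U)$ over all nonempty $U\in\mathcal U$.

Step 2. Do the following $kt$ times. Ask $EQ(\mathcal H)$, and stop if the answer is "yes". Otherwise add the counterexample $x$ to $P$. For every $U\in\mathcal U$ and every $B\subseteq P$ with $x\in B$ and $|B|\le t$, add the members of $List([U\cup B])$ to $\mathcal H$.

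Step 3. For each $x\in P$, add to $\mathcal U$ one largest member of $\mathcal H$ among those containing $x$.

Step 3 is well defined because $List(\{x\})$ contains $\{x\}$.

**Theorem 5.2.3.** *A conjunction of $k$ DOCFs over $Z_N^n$ is learnable in time $k^{O(\kappa^2)}poly(n,\log N)$. More precisely, for $p\le k$, Algorithm LR takes time $p^{O(\kappa^2)}poly(n,\log N)$ and asks $O(k^2\kappa\,n\log N)$ equivalence queries.*

**Proof.** Let $\rho_j$ be the largest value of $|U\cap C_j|$ over the members $U$ of $\mathcal U$ that serve $j$. These numbers never decrease. We show that every completed stage raises some $\rho_j$ to at least $\max(1,2\rho_j)$.

Let $U_j$ attain $\rho_j$ at the start of the stage. For $B\subseteq C_j$ with $|B|\le t$, put

$$V_j(B)=[U_j\cup B]\cap C_j.$$

If $U_j$ is empty, then $V_j(B)=[B]$. Otherwise $U_j$ meets $C_j$, so $B\subseteq U_j+H_j$ and $i_j([U_j\cup B])=i_j(U_j)\le R$. In both cases $|V_j(B)|\ge|[U_j\cup B]|/R$. By Lemma 5.2.2, once all points of $B$ have been processed in Step 2, the set $V_j(B)$ is empty or lies in a member of $\mathcal H$.

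At most $k(t-1)$ points of $P$ are among the first $t-1$ points of $P$ in some $C_j$. Since $|P|=kt$, there is a point $x\in P$ that is not of this kind.

Consider *any* $j$ with $x\in C_j$. Let $y_1,\ldots,y_{t-1}$ be the first $t-1$ points of $P$ in $C_j$, and let $y_t=x$. Since $y_r$ was a counterexample, it lies outside $V_j(\{y_1,\ldots,y_{r-1}\})$. A proper inclusion of cosets multiplies the size by at least $p$. Therefore

$$|V_j(\{y_1,\ldots,y_t\})|\ge p^t\rho_j\ge2R\rho_j,$$

which also holds trivially when $\rho_j=0$. This set contains $x$ and lies in a member of $\mathcal H$.

The coset $U$ chosen for $x$ in Step 3 thus has $|U|\ge2R\rho_j$ for every $j$ with $x\in C_j$. By Lemma 5.2.1, $U$ serves one such $j$. For that $j$ we have $|U\cap C_j|\ge\max(1,2\rho_j)$, as required.

Since $\rho_j\le N^n$, at most $k(n\log N+1)$ stages are completed. This bounds both the number of equivalence queries and $|\mathcal U|$ by $O(k^2\kappa\,n\log N)$. Each stage calls $List$ at most $|\mathcal U|(kt+1)^t$ times, and $kt+1=p^{O(\kappa)}$. The time bound follows from Lemma 5.2.2. □

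A disjunction of $k$ negated counting functions equals $1$ exactly on a union of at most $k$ cosets. Exchanging the labels $0$ and $1$, we can apply both theorems to this class as well.

**Corollary 5.2.4.** *Conjunctions of $k$ DOCFs, and disjunctions of $k$ negated counting functions, are learnable in time $poly(k,n,\log N)$ if $k=O(\delta(N))$ or $k=O(\log n/\log\log n)$.*

For negated counting functions, polynomial time was known for a constant prime modulus [9], and for $O(\log n/\log(N-1))$ functions with a prime modulus $N>2$ [8].

### 5.3 A Hardness Result for Large Ratios

It was observed in [8] that conjunctions of DOCFs with an even modulus are at least as hard to learn as DNF formulas. The same holds for larger $\delta(N)$ once $k/\delta(N)$ is a power of $n$.

**Proposition 5.3.1.** *Fix $0<c\le1$. Let $N=N(n)$ be computable in time $poly(n)$, with $\delta(N)\le poly(n)$. If conjunctions of at most $\delta(N)n^c$ DOCFs over $Z_N^n$ are learnable in time $poly(n)$, then DNF formulas are learnable in polynomial time with equivalence and membership queries, using circuits as hypotheses.*

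**Proof.** Given a DNF formula with $s$ terms on $m$ variables, take $n=\lceil(m+s)^{1/c}\rceil$. For each term, take the coset obtained by reading its literals as congruences $x_i\equiv0$ or $x_i\equiv1\pmod p$. Also take the cosets $x_i\equiv a\pmod p$ for $i\le m$ and $2\le a<p$. Let $S$ be the union of these $s+(p-2)m\le pn^c$ cosets.

A membership query for $S$ needs at most one membership query for the formula. On $\{0,1\}^m\times\{0\}^{n-m}$, the set $S$ agrees with the formula. To answer an equivalence query, restrict the proposed zero set to this cube and submit it as a hypothesis for the formula. Either the formula has been learned, or we obtain a valid counterexample for $S$. □

## 6 Learning Arbitrary Functions of DOCFs

In this section $G$ is $Z_N^n$ or $Z^n$. In $Z^n$, a coset is the solution set of a system of linear equations and congruences with arbitrary moduli, and the indices $i_I(W)$ may be infinite. The target is

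$$f(x)=F(\tau(x)),\qquad\text{where }\ \tau(x)=\{j: x\in C_j\},$$

and $F$ is an unknown boolean function on the subsets of $\{1,\ldots,k\}$.

Corollary 4.1.3 has no analogue here, because $f$ may be constant on a coset except at a single point. We use cosets on which $f$ is mostly constant, and correct them by smaller cosets.

Let $\ell$ bound the number of proper inclusions in a chain of cosets spanned by counterexamples. In $Z_N^n$ we take $\ell=\alpha(N)n$. In $Z^n$ we may take $\ell=O(n^2\log(2n\beta))$, where $\beta\ge1$ bounds the absolute values of the entries of the counterexamples (compare [12]). Indeed, the rank increases at most $n$ times. At a fixed rank, the covolume lies between $1$ and $(2\beta\sqrt n)^n$, and each proper inclusion at least halves it.

We use the parameters

$$L=\lceil3\log k\rceil+8,\qquad T=2^L,\qquad D=k(L+1),\qquad\varepsilon=2k/T.$$

Since $T\ge256k^3$ and $D\le10k^2$, we have $6\varepsilon D<1/2$.

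### 6.1 The Profile of a Coset

For a coset $W$, let $J(W)=\{j:i_j(W)<T\}$. Writing $J=J(W)$, we call the pair $(J,\,W+H_J)$ the *profile* of $W$.

The set $W+H_J$ consists of $i_J(W)\le T^{|J|}$ cosets of $H_J$, and $\tau(x)\cap J$ is constant on each of them. Let $\mu(W)$ be the average of $F(\tau(x)\cap J)$ over these cosets. It depends only on the profile. The learner does not know the profile, but it can estimate $\mu$.

**Lemma 6.1.1.** *Given generators of $W$, one can compute a number $Est(W)$ that is within $\varepsilon$ of $\mu(W)$ with probability at least $1-\eta$, using $poly(k)\log(2/\eta)$ membership queries.*

**Proof.** Let $w\in W$, and let $g_1,\ldots,g_r$ generate $M(W)$. Sample $x=w+\sum_i c_ig_i$, where the $c_i$ are independent and uniform in $\{0,\ldots,T!-1\}$. For $J=J(W)$, every $T!\,g_i$ lies in $H_J$. Hence $x+H_J$ is uniform among the cosets of $H_J$ that meet $W$.

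Let $j\notin J$. If every $g_i$ has order less than $T$ modulo $H_j$, then $x+H_j$ is likewise uniform among $i_j(W)\ge T$ cosets. Otherwise some $g_i$ has order at least $T$, possibly infinite. Once the other coefficients are fixed, at most $T!/T$ values of $c_i$ then put $x$ in $C_j$. In both cases $\Pr[x\in C_j]\le1/T$.

Thus $\tau(x)\subseteq J$ with probability at least $1-k/T$, and the expectation of $f(x)$ is within $k/T$ of $\mu(W)$. Estimate this expectation to within $k/T$ by sampling. □

**Lemma 6.1.2.**

(1) *If $W\subseteq U$ are cosets and $x\in W+H_{J(W)}$, then $U$ and $[U\cup\{x\}]$ have the same profile.*

(2) *Along an increasing chain of cosets, the profile changes at most $D$ times.*

**Proof.** (1) Since $J(U)\subseteq J(W)$, we have $[U\cup\{x\}]\subseteq U+H_{J(U)}$. Adjoining $x$ therefore leaves $i_j(U)$ unchanged for $j\in J(U)$, and it cannot decrease the other indices. Both parts of the profile are preserved.

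(2) For $J=J(W)$, define

$$\Phi(W)=|J|(L+1)-\log i_J(W).$$

Then $0\le\Phi(W)\le D$. Let $W\subseteq W'$, let $J'=J(W')\subseteq J$, and let $r=|J\setminus J'|$. By Properties 2.1.1 and 2.1.2,

$$i_J(W)\le T^r\,i_{J'}(W)\le T^r\,i_{J'}(W').$$

Hence $\Phi(W')\le\Phi(W)-r$. If $r=0$ and the profiles differ, then $i_J(W')\ge2i_J(W)$. So $\Phi$ never increases, and it drops by at least one at every change of profile. □

The next lemma takes the place of Lemma 4.2.2. The choice of $Y$ in its proof is the usual passage to a spread subfamily in proofs of the sunflower lemma (see [4]). Put

$$\Lambda=4kT,\qquad m=4\Lambda^k.$$

**Lemma 6.1.3.** *Suppose that $f(x_1)=\cdots=f(x_m)=b$. Then there are an index $r$ and a nonempty set $B\subseteq\{x_1,\ldots,x_{r-1}\}$ such that*

$$|B|\le L+1,\qquad\mu([B])=b,\qquad x_r\in[B]+H_{J([B])}.$$

**Proof.** Choose a set $J$ and a coset $Q$ of $H_J$ that maximize $|Y|\Lambda^{|J|}$, where $Y=\{i:x_i\in Q\}$. Comparison with $J=\emptyset$ shows that $|Y|\ge4$. Comparison with $J\cup\{j\}$ shows the following.

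$(*)$ For $j\notin J$, every coset of $H_j$ contains $x_i$ for at most $|Y|/\Lambda$ indices $i\in Y$.

Let $r=\max Y$, and let $Y'$ consist of the $i\in Y\setminus\{r\}$ with $\tau(x_i)\subseteq J$. By $(*)$,

$$|Y'|\ge|Y|-1-k|Y|/\Lambda\ge|Y|/2.$$

Start with $B=\{x_i\}$ for any $i\in Y'$. Call $j\notin J$ *unfinished* if $i_j([B])<T$. By $(*)$, the sets $[B]+H_j$ with $j$ unfinished together contain $x_i$ for at most $kT|Y|/\Lambda=|Y|/4$ indices $i\in Y$. Some $x_i$ with $i\in Y'$ avoids all of them. Adding this point to $B$ at least doubles every unfinished index. After at most $L$ additions, no $j$ is unfinished.

Since $B\subseteq Q$, we have $i_j([B])=1$ for $j\in J$. The profile of $[B]$ is therefore $(J,Q)$, and $x_r\in Q$. Finally, any $y\in B$ has $\tau(y)\subseteq J$, so $\mu([B])=F(\tau(y))=b$. □

### 6.2 The Learning Algorithm

The hypothesis is a rooted tree, a branching version of the nested differences of Helmbold, Sloan and Warmuth [11]. Each node $v$ has a coset $W_v$, a label $b_v\in\{0,1\}$ and a list $P_v$ of points. The children of $v$ have label $1-b_v$, and their cosets lie in $W_v$. For $x\in W_v$, define

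$$h_v(x)=\begin{cases}1-b_v&\text{if some child $u$ of $v$ has $x\in W_u$ and $h_u(x)=1-b_v$},\\ b_v&\text{otherwise.}\end{cases}$$

**Algorithm LF**

Step 1. Create a root with coset $G$, label $1$ and an empty list.

Step 2. Ask $EQ(h_{root})$. Stop if the answer is "yes". Otherwise let $x$ be the counterexample, and let $v$ be the root.

Step 3. While $v$ has a child $u$ with $x\in W_u$ and $h_u(x)\ne f(x)$, set $v\leftarrow u$.

Step 4. If some child $u$ of $v$ satisfies $|Est([W_u\cup\{x\}])-Est(W_u)|\le2\varepsilon$, replace $W_u$ by $[W_u\cup\{x\}]$ for one such $u$.

Step 5. If there is no such child, append $x$ to $P_v$. For every $B\subseteq P_v$ with $x\in B$, $|B|\le L+1$ and $|Est([B])-(1-b_v)|\le\varepsilon$, give $v$ a new child with coset $[B]$, label $1-b_v$ and an empty list.

Step 6. Go to Step 2.

A node keeps its descendants when its coset grows. This is why the dependence on $\ell$ below is linear.

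**Theorem 6.2.1.** *Algorithm LF exactly learns every boolean function of $k$ DOCFs, and receives at most $2^{O(k^2\log^3k)}\ell$ counterexamples. Its running time is $2^{O(k^2\log^3k)}poly(n,\log N)$ over $Z_N^n$, and $2^{O(k^2\log^3k)}poly(n,\log2\beta)$ over $Z^n$.*

**Proof.** We prove four statements.

**C1:** After Step 3 we have $x\in W_v$ and $f(x)=1-b_v$, and no child of $v$ has $x$ in its coset.

Step 3 preserves the conditions $x\in W_v$ and $h_v(x)\ne f(x)$. If $f(x)=b_v$, then $h_v(x)=1-b_v$. Some child containing $x$ is then wrong on $x$, and Step 3 continues. So Step 3 ends with $f(x)=1-b_v$ and $h_v(x)=b_v$. Any child containing $x$ would predict $b_v$, and again Step 3 would continue.

In particular, Step 4 strictly enlarges a coset, and Steps 4 and 5 keep the cosets of the children inside $W_v$.

**C2:** Every node $u$ other than the root always satisfies $|\mu(W_u)-b_u|<1/2$.

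At the creation of $u$, this difference is at most $2\varepsilon$. Each enlargement in Step 4 changes $\mu(W_u)$ by at most $4\varepsilon$. By Lemma 6.1.2(2), at most $D$ enlargements change it at all. The difference therefore never exceeds $2\varepsilon+4\varepsilon D<1/2$.

**C3:** The tree has depth at most $D+1$.

Along a path below the root, the cosets are nested and the labels alternate. By C2, consecutive values of $\mu$ lie on opposite sides of $1/2$, so consecutive profiles differ. Now apply Lemma 6.1.2(2).

**C4:** Every list $P_v$ has fewer than $m$ entries.

Suppose that $x_1,\ldots,x_m$ are appended to $P_v$ in this order. By C1, they all have value $1-b_v$. Take $B$ and $r$ from Lemma 6.1.3. When the last point of $B$ was appended, Step 5 created a child $u$ with coset $[B]$. When $x_r$ arrived, we therefore had $W_u\supseteq[B]$. Lemma 6.1.2(1) gives $\mu([W_u\cup\{x_r\}])=\mu(W_u)$. Thus $u$ passed the test in Step 4, and $x_r$ was not appended, a contradiction.

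By C4, each node has at most $m^{L+1}$ children. By C3, the number of nodes ever created is at most

$$2m^{(L+1)(D+1)}=2^{O(k^2\log^3k)}.$$

Every counterexample enlarges one coset or lengthens one list, and this happens at most $\ell+m$ times for each node. Processing a counterexample requires evaluating the tree and making $O(m^{L+1})$ calls to $Est$. Each coset below the root is spanned by at most $L+1+\ell$ counterexamples. The time bounds follow. □

**Remark 6.2.2.** An exponential dependence on $k$ is necessary, since for $k\le n$ the class contains $2^{2^k}$ distinct functions. Membership queries are also necessary if learning with errors has no $2^{o(n)}$ time algorithm. Under that assumption, Vardi [18] shows that functions of $(\log n)^{1/3}$ boolean variables are not pac-learnable in polynomial time, whereas Theorem 6.2.1 is polynomial for this value of $k$.

### 6.3 Functions of Small Spectral Norm

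The *spectral norm* of $f$ is $\sum_\chi|\hat f(\chi)|$. Kushilevitz and Mansour [14] showed that boolean functions of small spectral norm on $Z_2^n$ can be approximated under the uniform distribution using membership queries. This does not give exact learning, since the indicator of a single point has norm $1$.

Sanders [16, Theorem 1.1] proved that an integer-valued function of spectral norm at most $A$ on a finite abelian group is an integer combination of at most $\exp(A^{4+o(1)})$ indicators of cosets. A boolean function of this form is a boolean function of those cosets, so Theorem 6.2.1 applies.

**Corollary 6.3.1.** *Boolean functions on $Z_N^n$ of spectral norm at most $A$ are exactly learnable with equivalence and membership queries in time $\exp\exp(A^{4+o(1)})\cdot poly(n,\log N)$.*

## 7 Open Problems

1. Can conjunctions of $k$ DOCFs be learned in time $2^{O(k)}poly(n,\log N)$? Theorem 5.1.1 loses a factor $\log k$ in the exponent compared with the bound of [7] for boolean terms.

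2. Can the exponent $\kappa^2$ in Theorem 5.2.3 be reduced to $\kappa$? Apart from the procedure $List$, Algorithm LR already runs in time $k^{O(\kappa)}poly(n,\log N)$.

3. The exponent in Theorem 6.2.1 is $k^2$ up to logarithmic factors, and the lower bound is $k$. Which is correct?

4. Are parity decision trees exactly learnable in time polynomial in their size? More generally, can the dependence on $A$ in Corollary 6.3.1 be made polynomial?

5. Do these results extend to cosets in permutation groups? Our proofs use the fact that $W+H_I$ is a coset, which can fail in a non-abelian group.
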